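# Beyond Polling: Coherence Time Limits Federated Aggregation over Unknown Rayleigh Block-Fading Uplinks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Collecting federated updates by polling takes time linear in the number $N$ of nodes. Over-the-air computation removes this growth, provided that the nodes know their channels. We determine how much of the gain survives when the channels must be learned over the uplink itself. We consider a single-antenna gateway, Rayleigh gains that stay constant for $T$ channel uses, no prior channel knowledge or reciprocity, and arbitrary protocols with unlimited feedback. First, we show that error-free summation has exactly $k(T-k)/(NT)$ degrees of freedom, where $k=\min\{N,\lfloor T/2\rfloor\}$. Then, we prove a decoupling theorem that holds for every task with independent inputs and at every SNR: after $n$ channel uses, $nT$ nats of side information, up to logarithmic factors, make the inputs nearly independent again. It follows that averaging bounded $d$-dimensional updates with per-component mean squared error $D$ takes $d+d/(TD)$ channel uses up to logarithmic factors, for $d\ge T\ge2$, SNR at least one, and $1/N\le D\le1/2$. Polling takes about $d/D$. In this model, the gain over polling is therefore capped by the coherence time, however large the network is.**

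## I. Introduction

Each round of federated machine learning (FML) delivers the average of $N$ model updates to a gateway. In low-power networks, this step dominates the training time. Busacca *et al.* [1] shorten it in LoRa networks in two ways. They poll the nodes in parallel on different spreading factors, and they prove that training converges even if model components are lost. Their round time still grows linearly in $N$. It is natural to ask how far these two ideas, simultaneous transmission and loss tolerance, can be taken.

With free channel knowledge they go very far. Nodes that invert their channels let the medium compute the sum [2], [3]. This gives one degree of freedom for every $N$ [4], and large gains over digital transmission in statistical estimation [5]. However, an uncalibrated radio can learn its uplink phase only from the gateway, and the pilots needed for this grow with $N$ [6]. Blind and noncoherent schemes avoid per-node pilots [7]–[10], but these works analyze particular schemes and do not bound what other protocols could do.

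The known converse tools do not settle the matter. The theory of noncoherent block fading [11], [12] concerns the delivery of messages, not of their sum. Lower bounds for distributed estimation [13], [14] use the fact that independent inputs remain independent given a digital transcript, which superposition destroys. Moreover, feedback cannot be ignored, since even outdated feedback can add degrees of freedom to a network [15]. **The question is whether some interactive protocol can aggregate many nodes at once without paying to learn each of their channels.**

We show that, under Rayleigh block fading with one receive antenna, none can. Our contributions are as follows.

• We find the exact degrees of freedom of summation with arbitrary feedback and no prior channel knowledge (Theorem 1). We also bound the rate at every SNR by $T/N$ times a logarithm.

• We prove a decoupling theorem (Theorem 2). For independent inputs, it restores the independence property of digital transcripts at a cost of about $T$ nats per channel use. It makes no assumption on the task or the waveforms.

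• We apply it to find the cost of loss-tolerant aggregation up to logarithmic factors, for $d\ge T\ge2$, SNR at least one, and $1/N\le D\le1/2$ (Theorem 3). The lower bound also covers a whole training run on quadratic losses.

• We match the bounds of Theorems 1 and 3 by polling groups of $\min\{N,\lfloor T/2\rfloor\}$ nodes with ordinary pilots. These schemes use standard ingredients; the new part is that no protocol does better.

## II. Background on Uplink Aggregation

Node $i\in\{1,\dots,N\}$, with $N\ge2$, holds an input $W_i$. We write $W=(W_1,\dots,W_N)$, and $W_{-i}$ for all inputs but the $i$-th. In channel use $t$, the gateway receives
$$Y_t=\sum_{i=1}^N h_iX_{i,t}+Z_t,\qquad Z_t\sim\mathcal{CN}(0,1).$$
Logarithms are natural, and $c_1,c_2,\dots$ are positive absolute constants. All our results use the following assumptions.

Assumption 1 (Fading): *Time is divided into blocks of $T$ channel uses. The gains $h_i\sim\mathcal{CN}(0,1)$ are constant within a block, and independent across nodes and blocks. Gains, noise samples and $W$ are independent.*

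Assumption 2 (Protocols): *A protocol lasts $n$ channel uses, a multiple of $T$. All parties share an independent random seed $S$. The symbol $X_{i,t}$ is any function of $(W_i,S,Y_1,\dots,Y_{t-1})$. The gateway outputs a function of $S$ and $Y=(Y_1,\dots,Y_n)$.*

Assumption 3 (Power): *For every node and every value of $W$, $\frac1n\sum_t\mathbb E|X_{i,t}|^2\le P$.*

Assumption 2 grants an instantaneous downlink of unlimited capacity and unlimited local computation. It covers pilots, acknowledgments, power control and chirp-based signaling. It excludes any other source of channel knowledge, such as calibrated reciprocity. Our converses also hold with unequal path losses, which can be absorbed into the symbols.

Throughout, we set
$$k=\min\{N,\lfloor T/2\rfloor\},\qquad Q=(N+1)(1+NP),\qquad \Lambda=\log Q .$$

## III. The Limits of Federated Aggregation

### A. Exact Aggregation

Let the $W_i$ be independent and uniform on $\mathbb Z_p^d$, where the designer chooses the prime $p$ and the length $d$. The gateway must output $\sum_iW_i$. Let $R^*(P)$ be the supremum of the rates $(d\log p)/n$ attainable with vanishing error probability as $n\to\infty$.

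**Theorem 1.** *Under Assumptions 1–3,*
$$\lim_{P\to\infty}\frac{R^*(P)}{\log P}=\frac{k(T-k)}{NT}.\tag{1}$$
*Moreover, for every $P$,*
$$R^*(P)\le\min\left\{\frac{k(T-k)}{NT}\Lambda+\log(\Lambda+3)+4,\ \ \frac{10\,T\Lambda}{N}\right\}.\tag{2}$$

Appendix A proves (2), and Section IV-A gives the scheme that attains (1).

Polling one node at a time attains $(T-1)/(NT)$ degrees of freedom. For large networks, the best speed-up is thus about $T/4$. For example, with $T=128$ and $N=10^4$ it is about $32$, against about $10^4$ with free channel knowledge.

The quantity $k(T-k)/T$ is also the number of degrees of freedom of a noncoherent $N\times N$ MIMO link [12]. Hence one antenna with feedback computes the sum exactly as fast, at high SNR, as that link would deliver all $N$ inputs.

### B. Decoupling

The proof of Theorem 1 uses the fact that an exact sum is sensitive to every node. An approximate average is not, so loss tolerance might seem to offer a way around it. The next result is the tool that rules this out.

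**Theorem 2.** *Under Assumptions 1–3, let $W_1,\dots,W_N$ be independent with finite ranges, and let $\delta\in(0,1)$. For every protocol there is a random variable $V$ such that $O=(S,Y,V)$ satisfies*
$$I(W;O)\le c_1\,nT\,\log^5\frac{2Nn(1+P)}{\delta}\tag{3}$$
*and, for some product distributions $\nu_o$ on the inputs,*
$$\mathbb E\,d_{\mathrm{TV}}\big(\mathbb P_{W|O},\,\nu_O\big)\le\delta.\tag{4}$$

The proof is in Appendix B. A digital transcript of $b$ nats has properties (3) and (4) with information at most $b$ and $\delta=0$. In this sense, a channel use is worth at most about $T$ digital nats.

The variable $V$ is built after the protocol has ended. In each block, it first describes the covariance of the received signal roughly. It then adds Gaussian vectors and lists of node indices, chosen so that their densities cancel the terms of the likelihood that couple different nodes. The cancellation works only for inputs that agree with the rough description. A variance inequality shows that this restriction is harmless, even with feedback after every symbol.

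### C. Loss-Tolerant Aggregation

Now let the inputs be arbitrary vectors in $[-1,1]^d$, with average $\overline W$. Let $n^*(D)$ be the smallest $n$ for which some protocol outputs $\widehat W$ with $\mathbb E\|\widehat W-\overline W\|^2\le dD$ for all inputs.

**Theorem 3.** *Under Assumptions 1–3, if $1/N\le D\le1/2$, then*
$$n^*(D)\ge\frac{c_2}{\log^5\big(2dN(1+P)\big)}\left(d+\frac d{TD}\right).\tag{5}$$
*If also $d\ge T\ge2$ and $P\ge1$, then*
$$n^*(D)\le c_3\left(d+\frac d{TD}\right).\tag{6}$$

Appendix C proves (5), and Section IV-B proves (6).

Call a protocol *polling* if each channel use has one transmitter, selected from the seed and the past outputs. In the same range, the proofs show that polling needs $d/D$ channel uses up to a logarithmic factor. The best speed-up is therefore $\min\{T,1/D\}$, up to logarithmic factors. Since (5) is derived from (3), the factor $T$ in (3) is also optimal up to such factors when $N\ge T$.

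The lower bound is not limited to one round. Give node $i$ the smooth convex loss $f_i(w)=\frac12\|w-W_i\|^2$. The optimality gap of the average loss is $\frac12\|w-\overline W\|^2$. Hence (5) bounds the total uplink time needed to reach an expected gap of $dD/2$, for any number of rounds and local steps.

## IV. The Group-Polling Framework

In each block, the gateway polls $k$ nodes. Each of them sends a pilot of energy $E_p$ in its own channel use (**Step 1**). From the feedback, node $i$ computes the conditional mean $\hat h_i\sim\mathcal{CN}(0,E_p/(1+E_p))$ of its gain. The errors $h_i-\hat h_i\sim\mathcal{CN}(0,1/(1+E_p))$ are independent of each other and of the pilot outputs. The nodes with a strong estimate then invert it and transmit together (**Step 2**).

### A. Exact Sums

For $T=1$, (1) follows from (2). Let $T\ge2$, fix $N$ and $T$, and let $P\to\infty$. Set $E_p=P$ and $\tau=1/\log P$, and choose a prime $p\in[\tau\sqrt P/2,\tau\sqrt P]$. Let $\mathbb F$ be the field of size $p^{2(T-k)}$. Represent its additive group by vectors of $T-k$ Gaussian integers with real and imaginary parts in $\{0,\dots,p-1\}$.

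To send an entry $c$, node $i$ transmits $c/(\sqrt{2\tau}\,\hat h_i)$ if $|\hat h_i|^2\ge\tau$, and is silent otherwise. Its power is at most $P$. With probability $1-O(\tau)$, all $k$ nodes transmit. Then $\sqrt{2\tau}\,Y_t$ is the sum of their entries plus zero-mean noise of variance at most $2\tau(k+1)$. Rounding recovers the sum in $\mathbb F$, with error probability at most some $\eta=o(1)$ for all inputs, independently across blocks.

Let all nodes of the group use the same linear code over $\mathbb F$, with relative distance $5\eta$. By the Gilbert–Varshamov bound, its rate can be $1-o(1)$. A sum of codewords is a codeword, so the group sum is decoded reliably at $(1-o(1))(T-k)\log P$ nats per block.

To combine the groups without loss when $k$ does not divide $N$, we use a device from gradient coding [16]. Take the $N$ cyclic intervals of length $k$ as groups, so that each node belongs to $k$ of them. Assign to group $g$ a column $b_g\in\mathbb F^k$ of a $k\times N$ Vandermonde matrix. Any $k$ columns form a basis, so node $i$ can write $k$ symbols of its input as $\sum_{g\ni i}c_{i,g}b_g$. It sends $c_{i,g}$ in group $g$, and the gateway forms $\sum_g(\sum_{i\in g}c_{i,g})b_g$.

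Thus $N$ group sums yield $k$ symbols of the total sum. The rate is $(1-o(1))\frac{k(T-k)}{NT}\log P$, as required.

### B. Approximate Averages

Split the $d$ components into at most $4d/T$ chunks, each of size at most $\lfloor T/2\rfloor$. In a block devoted to a chunk, poll a uniformly random set of $k$ nodes with $E_p=T/2$. Node $i$ sends its chunk divided by $\hat h_i$ if $|\hat h_i|\ge1$, and drops it otherwise. Its energy in the block is at most $T$. It transmits with probability $\sigma=e^{-1-1/E_p}\ge e^{-2}$.

As in [1], the gateway compensates for the losses by rescaling, and uses $\operatorname{Re}Y_t/(k\sigma)$. This is an unbiased estimate of the corresponding component of $\overline W$. Channel noise and estimation errors add variance at most $1+k/(1+E_p)\le2$ to $Y_t$. The variance of the estimate is therefore at most
$$\frac1{k\sigma}+\frac2{k^2\sigma^2}\le\frac{120}{k}.$$
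Averaging $\lceil120/(kD)\rceil$ independent blocks per chunk gives $n\le4d(1+120/(kD))$. Either $k=N\ge1/D$ or $k\ge T/3$, so (6) follows. With groups of one node, the same scheme is a polling protocol with $n=O(d/D)$.

## V. Conclusions

We have shown that, over Rayleigh block fading with one receive antenna and no prior channel knowledge, the coherence time caps the gain of simultaneous transmission. Polling groups of up to half a coherence block attains the optimal degrees of freedom for exact sums. It is also optimal up to logarithmic factors for approximate averages, in the range of Theorem 3.

The schemes require synchronized linear transmitters whose phase survives one feedback exchange, which goes beyond standard LoRa radios. The converses do not cover the line-of-sight fading assumed in [1]. That case, gateways with several antennas, and the logarithmic gap in Theorem 3 remain open.

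## Appendix

We introduce some notation. Fix the seed. For a given output sequence $y$, the vector $x_i\in\mathbb C^T$ of the symbols of node $i$ in a block depends only on its own input. Put
$$K=I+\sum_ix_ix_i^*,\qquad F_K(z)=\frac{\exp(-z^*K^{-1}z)}{\pi^T\det K}.$$
Integrating out the gains shows that the density of $Y$ given $W$ is
$$\prod_{\text{blocks }b}F_{K_b}(y_b).\tag{7}$$
This holds with feedback, where $K_b$ depends on $y$.

Within a block, write $Y_t=a_t^*h+Z_t$, where $a_t$ collects the conjugated symbols. Given $W$, $S$ and the outputs before $t$, the vector $h$ is Gaussian, with some mean $\hat h$ and covariance $\Sigma_{t-1}$. Hence $Y_t$ is conditionally $\mathcal{CN}(\mu_t,v_t)$, where
$$\mu_t=a_t^*\hat h,\qquad v_t=1+a_t^*\Sigma_{t-1}a_t,\qquad \Sigma_t=\Sigma_{t-1}-\frac{\Sigma_{t-1}a_ta_t^*\Sigma_{t-1}}{v_t},\qquad\Sigma_0=I.$$
At all times, $0\prec\Sigma\preceq I$ and $\mathbb E[\Sigma_{ii}+|\hat h_i|^2]=1$.

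We bound mutual information by comparison with a reference density, as in [17]. By Cauchy–Schwarz, $\mathbb E|Y_t|\le\sqrt{(N+1)(1+\mathbb E\|a_t\|^2)}$. Therefore
$$\frac1n\sum_t\mathbb E|Y_t|\le\sqrt Q.\tag{8}$$
The reference density $g(y)=\frac2{\pi Q}e^{-2|y|/\sqrt Q}$ and the bound $v_t\ge1$ then give, for any distribution of $W$,
$$I(W;S,Y)\le n\log(2Q).\tag{9}$$

### A. Proof of the Converse in Theorem 1

**Lemma 1.** *Let $\lambda_{i,t}=-\log(\Sigma_t)_{ii}$. For every $\theta\ge0$,*
$$\sum_i\min\{\lambda_{i,t},\theta\}\le N\log2+\sum_{s\le t}\min\{\log v_s,\theta\}.$$

*Proof.* Let $\epsilon=e^{-\theta}$ and $\Gamma_s=\epsilon I+(1-\epsilon)\Sigma_s$. Since $\Gamma_s\succeq\Sigma_s$, we have $\Sigma_s\Gamma_s^{-1}\Sigma_s\preceq\Sigma_s$. The determinant formula for a rank-one update gives
$$\frac{\det\Gamma_s}{\det\Gamma_{s-1}}\ge1-(1-\epsilon)\frac{v_s-1}{v_s}\ge\max\{\epsilon,1/v_s\}.$$
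By Hadamard's inequality, $\det\Gamma_t\le\prod_i2\max\{\epsilon,(\Sigma_t)_{ii}\}$. Since $\Gamma_0=I$, taking logarithms proves the claim. □

**Lemma 2.** *For all $\delta_1,\dots,\delta_T\in[0,1]$,*
$$\sum_t\min\Big\{N(1-\delta_t),\ \sum_{s<t}\min\{\delta_s,1-\delta_t\}\Big\}\le k(T-k).$$

*Proof.* Let $\Phi=\sum_{s<t}\min\{\delta_s,1-\delta_t\}$. Then $\Phi=\int_0^1c(u)\,du$, where $c(u)$ counts the pairs $s<t$ with $\delta_s>u$ and $\delta_t<1-u$.

For $u\in(1/2,1)$, let $a$ count the values above $u$, let $b$ count those below $1-u$, and let $m=T-a-b$. With $z=a+m/2$,
$$c(u)+c(1-u)\le ab+\Big(ab+am+bm+\binom m2\Big)=2z(T-z)-\frac m2.$$
The right side is at most $2\lfloor T^2/4\rfloor$, because either $z$ is an integer or $m\ge1$. Hence $\Phi\le\lfloor T^2/4\rfloor$, which settles the case $N\ge\lfloor T/2\rfloor$.

Otherwise $k=N<T/2$. The average of $z$ over $u\in(1/2,1)$ is $\bar z=\sum_t\delta_t$, so concavity gives $\Phi\le\bar z(T-\bar z)$. If $\bar z\le N$, this is at most $N(T-N)$. If $\bar z>N$, then $\sum_tN(1-\delta_t)<N(T-N)$. □

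Given $W_{-i}$, the sum determines $W_i$. By Fano's inequality, it suffices to bound
$$\frac1{Nn}\sum_iI(W_i;Y\mid W_{-i},S)$$
by each of the two terms in (2).

*First bound.* Fix $i$ and $t$, and write $\Sigma=\Sigma_{t-1}$. Let $\mu_t^{(i)}$ be the prediction $\mu_t$ computed with the symbols of node $i$ replaced by zero. It is a function of $W_{-i}$, $S$ and the past outputs. It is also the prediction obtained by conditioning the Gaussian posterior on $h_i=0$. Thus
$$|\mu_t-\mu_t^{(i)}|^2=\frac{|a_t^*\Sigma e_i|^2\,|\hat h_i|^2}{\Sigma_{ii}^2}\le\frac{v_t|\hat h_i|^2}{\Sigma_{ii}}.$$
With $\kappa=v_t/\Sigma_{ii}\ge1$, it follows that
$$\mathbb E\big[|Y_t-\mu_t^{(i)}|^2/\kappa\big]\le\mathbb E\big[\Sigma_{ii}+|\hat h_i|^2\big]=1.$$

As reference density for $Y_t$, take the uniform mixture of $g$ and the densities $\mathcal{CN}(\mu_t^{(i)},e^j)$ for $j=0,\dots,\lceil\Lambda\rceil$. Bound it below by the component $j=\lceil\log\kappa\rceil$ when $\log\kappa\le\Lambda$, and by the component $g$ otherwise. Given $W$, $S$ and the past, $Y_t$ has differential entropy $\mathbb E\log(\pi ev_t)$. Consequently,
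$$I(W_i;Y_t\mid W_{-i},S,\text{past})\le\mathbb E\min\{\lambda_{i,t-1},\Lambda-\log v_t\}+\log(\Lambda+3)+1+\frac{2\,\mathbb E|Y_t|}{\sqrt Q}.\tag{10}$$

Set $\delta_t=\min\{1,(\log v_t)/\Lambda\}$ and $\theta=\Lambda(1-\delta_t)$. The minimum in (10) is at most $\min\{\lambda_{i,t-1},\theta\}$. Its sum over $i$ is at most $N\theta$. By Lemma 1, applied to each realization, this sum is also at most
$$N\log2+\Lambda\sum_{s<t}\min\{\delta_s,1-\delta_t\}.$$
By Lemma 2, the total over a block is at most $k(T-k)\Lambda+NT\log2$. Summing (10) and using (8) proves the first bound.

*Second bound.* Let $K_{-i}=K-x_ix_i^*$. The function $F_{K_{-i}}$ is a probability density for the block, namely the output density when node $i$ is silent. Take the reference density
$$q_i=\tfrac N{N+1}F_{K_{-i}}+\tfrac1{N+1}g^{\otimes T}.$$
Let $\hat h$ and $\Sigma$ refer to the end of the block. Bayes' rule for the density of $h_i$ at zero gives
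$$F_K/F_{K_{-i}}=\Sigma_{ii}\exp\big(|\hat h_i|^2/\Sigma_{ii}\big).$$
If $\Sigma_{ii}\ge1/2$, then $\log(F_K/q_i)\le1/N+2|\hat h_i|^2$. Otherwise, $F_K\le\pi^{-T}$ gives
$$\log(F_K/q_i)\le\Lambda+T\log(Q/2)+\frac2{\sqrt Q}\sum_t|Y_t|.$$
Since $I-\Sigma$ has rank at most $T$, we have $\sum_i(1-\Sigma_{ii})\le T$. So at most $2T$ nodes fall in the second case, and $\sum_i\mathbb E|\hat h_i|^2\le T$. By (8), the total per block is on average at most
$$1+2T+2T\big(\Lambda+T\log(Q/2)+2T\big)\le10\,T^2\Lambda,$$
where we used $\Lambda\ge1$. Dividing by $NT$ completes the proof. □

### B. Proof of Theorem 2

Let $J$ be the smallest odd integer above $c_4\log(2Nn(1+P)/\delta)$, with $c_4$ sufficiently large. All implied constants below are absolute. A *product function* is a function of the form $\prod_i\phi_i(w_i)$ with $\phi_i\ge0$.

**Lemma 3.** *Let $A\ge1$ and $m=\lceil16A^2J\rceil$. There is a polynomial $\Psi(s)=\sum_l\psi_ls^l$ of degree at most $mJ$, with $\psi_0=1$ and all $\psi_l\ge0$, such that*
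$$\big|\log\Psi(s)-ms/A+2s^2\big|\le26\,m\,2^{-J}\qquad\text{for }0\le s\le A.$$

*Proof.* Let $c=2A^2/m\le1/(8J)$, and write $e^{u-cu^2}=\sum_lb_lu^l$. Then $b_0=b_1=1$ and $(l+1)b_{l+1}=b_l-2cb_{l-1}$. If $b_l\ge b_{l-1}/(2l)>0$ and $l\le J$, then
$$(l+1)b_{l+1}\ge b_l(1-4cl)\ge b_l/2.$$
By induction, $b_0,\dots,b_J$ are positive.

Cauchy's estimate on $|u|=2$ gives $|b_l|\le13\cdot2^{-l}$. On $[0,1]$ the function is at least one, so its Taylor polynomial $\psi$ of degree $J$ has relative error at most $13\cdot2^{-J}$. Take $\Psi(s)=\psi(s/A)^m$. □

We now construct $V$. It has one part per block, drawn with fresh randomness given $(W,S,Y)$. That part records everything reported or drawn in the four steps below. If a step *fails*, the part is replaced by the symbol $\bot$.

Set
$$\rho=18000J,\qquad\zeta=\frac1{2160\rho T},\qquad r=5\sqrt{T+J},\qquad A=3r.$$
Fix a $\zeta$-net inside the ball of radius $\sqrt2$ in $\mathbb C^T$, of cardinality $e^{O(TJ)}$. A node *reports* a vector of this ball by recording its own index and the nearest point of the net.

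**Step 1 (Rough covariance).** We use the chain of spectral approximations of [18]. Let $B_{J+1}=2^{J+1}I$. For $j=J,\dots,0$, put $u_i=B_{j+1}^{-1/2}x_i$, and fail if some $\|u_i\|^2>2$. Independently, node $i$ reports $u_i/\sqrt{p_i}$ with probability $p_i=\min\{1,\rho\|u_i\|^2\}$. Fail if there are more than $12\rho T$ reports. With $\tilde u$ ranging over the reported points, set
$$B_j=2^jI+B_{j+1}^{1/2}\Big(\sum\tilde u\tilde u^*\Big)B_{j+1}^{1/2}.$$

**Step 2 (Strong nodes).** From now on, let $B=B_0$, $u_i=B^{-1/2}x_i$ and $z=B^{-1/2}y_b$. Put
$$U=\sum_iu_iu_i^*,\qquad M=B^{-1/2}KB^{-1/2}=B^{-1}+U,\qquad\Delta=M-I.$$
Fail if some $\|u_i\|^2>2$, if $\|z\|>r$, or if $\|\Delta\|>1/4$. Otherwise, every node with $\|u_i\|^2>1/8$ reports $u_i$. There are at most $10T$ such nodes, since $\operatorname{tr}U\le5T/4$.

**Step 3 (Gaussian vectors).** Let $\omega=e^{2\pi\sqrt{-1}/J}$ and $H_j=I+2\omega^j\Delta$. Draw independently
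$$\alpha\sim\mathcal{CN}\big(M^{-1}z,(2M^2-M)^{-1}\big),\qquad\beta_j\sim\mathcal{CN}\big(0,(H_j^*H_j)^{-1}\big),\quad1\le j\le\tfrac{J-1}2.$$
All these covariances have eigenvalues in $[1/4,4]$. Fail if one of the vectors has norm above $r$. The $\beta_j$ will cancel a determinant, in the manner of Lüscher's multiboson method [19].

**Step 4 (Lists of nodes).** Consider the $T(J+1)$ real and imaginary parts of the coordinates of $\sqrt2\,U\alpha$ and of the $2U\beta_j$. Expanding $U$ writes each of them as $s=\sum_is_i$, where $s_i$ depends on the inputs only through $u_i$. Let $s^+=\sum_i\max\{s_i,0\}$ and $s^-=\sum_i\max\{-s_i,0\}$. By Cauchy–Schwarz,
$$s^++s^-\le2\|U\|r\le A.$$
For each $s$, draw a real number $\gamma\sim\mathcal N(s^++s^-,1/2)$. Then draw a list of nodes $(i_1,\dots,i_l)$, of random length $l$, with probability
$$\frac{\psi_l\prod_{a=1}^l\max\{s_{i_a},0\}}{\Psi(s^+)}.\tag{11}$$
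These probabilities sum to one. Draw a second list in the same way for $s^-$.

**Lemma 4.** *With probability at least $1-\delta/(8N)$, no step fails and $\|\Delta\|\le1/8$ in every block.*

*Proof.* By Markov's inequality, the total transmitted energy exceeds $2^J$ with probability at most $NPn2^{-J}$. Suppose it does not. Fix a block, and let $K_j=2^jI+\sum_ix_ix_i^*$. We maintain the invariant
$$\tfrac13B_{j+1}\preceq K_j\preceq2B_{j+1},$$
which holds for $j=J$.

At stage $j$, the invariant gives $\sum_iu_iu_i^*\preceq2I$. The expected number of reports is at most $2\rho T$, and by the Chernoff bound the number exceeds $12\rho T$ with probability at most $2^{-12\rho T}$.

The matrix Bernstein inequality [20] states the following. For independent centered Hermitian $T\times T$ matrices $G_i$ with $\|G_i\|\le R$ and $\|\sum_i\mathbb EG_i^2\|\le v$,
$$\mathbb P\Big(\Big\|\sum_iG_i\Big\|\ge\epsilon\Big)\le2T\exp\Big(-\frac{\epsilon^2/2}{v+R\epsilon/3}\Big).$$
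Apply it to $G_i=(\xi_i/p_i-1)u_iu_i^*$ for the nodes with $0<p_i<1$, where $\xi_i$ indicates a report. Here $R=1/\rho$ and $v=2/\rho$. The sampling error thus exceeds $1/60$ with probability at most $2Te^{-J}$. Rounding to the net adds at most $12\rho T\cdot3\zeta=1/60$.

Outside these events, $\pm(B_j-K_j)\preceq B_{j+1}/30\preceq K_j/10$. Since $K_j/2\preceq K_{j-1}\preceq K_j$, the invariant is preserved. At $j=0$ we obtain $\|\Delta\|\le1/9$.

It remains to bound the norms of $z$, $\alpha$ and the $\beta_j$. We have
$$z^*M^{-1}z=y_b^*K^{-1}y_b=\sum_t|Y_t-\mu_t|^2/v_t.$$
This is a sum of $T$ independent unit exponentials, also with feedback. Such a sum exceeds $2(T+J)$ with probability at most $2^Te^{-T-J}\le2^{-J}$. The same bound applies to the squared norms of the standardized vectors in Step 3. Outside these events,
$$\|z\|\le\sqrt{2.5(T+J)},\qquad\|\alpha\|\le\tfrac43\|z\|+2\sqrt{2(T+J)}\le r,\qquad\|\beta_j\|\le r.$$
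The total failure probability is $O(N(1+P)nJ2^{-J})$, which is at most $\delta/(8N)$ for large $c_4$. □

**Lemma 5.** *The bound (3) holds.*

*Proof.* We apply the chain rule to the items of a block, given $(S,Y)$. A discrete item, including a failure flag, contributes at most the logarithm of its number of values. A Gaussian item contributes at most its expected divergence from a standard Gaussian.

Steps 1 and 2 make $O(TJ^2)$ reports of $O(TJ)$ nats each. Step 3 contributes $O(TJ+r^2)$. Step 4 draws $O(TJ)$ numbers $\gamma$, each contributing $O(A^2)$. It also draws $O(TJ)$ lists, each contributing at most $mJ\log(N+1)=O(TJ^4)$.

The total is $O(T^2J^5)$ per block. Summing over the $n/T$ blocks and adding (9) gives (3). □

Call a value $o$ of $O$ *regular* if it contains no $\bot$. A regular $o$ determines the matrices $B_j$ and the vectors $z,\alpha,\beta_j$ of every block. Each $u_i$ is then a function of $w_i$ alone. Define
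$$\mathcal A_o=\{w:\|\Delta\|\le\tfrac18\text{ in every block}\},\qquad\mathcal B_o=\{w:\|\Delta\|\le\tfrac14\text{ in every block}\}.$$
Let $p(o\mid w)$ be the density of $(Y,V)$ given $W=w$ and the seed.

**Lemma 6.** *For each regular $o$ there is a product function $\phi_o$ with the following properties, where $\eta=\delta/4$.*

*(a) On $\mathcal B_o$, $e^{-\eta}\phi_o(w)\le p(o\mid w)\le e^\eta\phi_o(w)$. Outside $\mathcal B_o$, $p(o\mid w)=0$.*

*(b) If $w\in\mathcal A_o$, $w'$ differs from $w$ at one node, and $\phi_o(w)\phi_o(w')>0$, then $w'\in\mathcal B_o$.*

*Proof.* Outside $\mathcal B_o$, Step 2 would fail, so the density is zero. Let $w\in\mathcal B_o$, and consider one block.

The probability of the recorded reports in Steps 1 and 2 is a product function. We include in it the indicators of the tests $\|u_i\|^2\le2$.

By (7), the channel contributes $e^{-z^*M^{-1}z}/\det M$, up to a factor that depends only on $o$. The density of $\alpha$ is proportional to
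$$\det M\,\det(I+2\Delta)\,\exp\big(-2\|M\alpha-z\|^2+\alpha^*M\alpha-2\operatorname{Re}\alpha^*z+z^*M^{-1}z\big).$$
The density of $\beta_j$ is proportional to $\det(H_j^*H_j)\,e^{-\|H_j\beta_j\|^2}$. Since $J$ is odd, $\prod_{j=0}^{J-1}(1+\omega^jx)=1+x^J$. The channel and Step 3 therefore contribute together
$$\det\big(I+(2\Delta)^J\big)\exp\Big(\ell(U)-2\|U\alpha\|^2-4\sum_j\|U\beta_j\|^2\Big),$$
where $\ell$ is a real affine function determined by $o$. The factor $e^{\ell(U)}$ is a product function. The rest of the exponential is $\prod e^{-s^2}$, over the sums $s$ of Step 4.

For each such sum,
$$-s^2=(s^++s^-)^2-2(s^+)^2-2(s^-)^2.$$
The density of $\gamma$ is a product function times $e^{-(s^++s^-)^2}$. The numerator of (11) is a product function, and so are $e^{-ms^+/A}$ and $e^{-ms^-/A}$. Hence the density of the block is a product function times
$$\det\big(I+(2\Delta)^J\big)\prod_s\prod_\pm\frac{\exp\big(ms^\pm/A-2(s^\pm)^2\big)}{\Psi(s^\pm)}.$$
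By Lemma 3 and $\|2\Delta\|\le1/2$, the logarithm of this expression is $O(T^2J^32^{-J})$ in absolute value. Its sum over the blocks is at most $\eta$ for large $c_4$. The product factors above are defined for every $w$, and we let $\phi_o$ be their product over all blocks. This proves (a).

For (b), changing the input of node $i$ changes $\Delta$ by $u_i'u_i'^*-u_iu_i^*$ in each block. Both vectors are consistent with the record of Step 2. If the node did not report, both matrices are positive semidefinite with norm at most $1/8$, so their difference has norm at most $1/8$. If it reported, both vectors lie within $\zeta$ of the same point of the net, and the difference has norm at most $6\zeta<1/8$. □

We can now prove (4). For a regular $o$, let $\nu=\nu_o$ be proportional to the prior times $\phi_o$. It is a product distribution. Draw $W'\sim\nu$, and let $W^{(i)}$ be $W'$ with its $i$-th entry resampled. Apply the Efron–Stein inequality to the indicator of $\mathcal A_o$, and then Lemma 6(b):
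$$\nu(\mathcal A_o)\,\nu(\mathcal A_o^c)\le\sum_i\mathbb P\big(W'\in\mathcal A_o,\ W^{(i)}\notin\mathcal A_o\big)\le N\,\nu(\mathcal B_o\setminus\mathcal A_o).$$
Let $\epsilon_o=\mathbb P(W\notin\mathcal A_o\mid O=o)$. If $\epsilon_o\le1/2$, Lemma 6(a) yields
$$\nu(\mathcal B_o^c)\le\nu(\mathcal A_o^c)\le N\,\frac{\nu(\mathcal B_o\setminus\mathcal A_o)}{\nu(\mathcal A_o)}\le Ne^{2\eta}\frac{\epsilon_o}{1-\epsilon_o}\le4N\epsilon_o.$$
By Lemma 6(a) again, the posterior is pointwise at least $e^{-2\eta}\nu(\cdot\mid\mathcal B_o)$. Therefore
$$d_{\mathrm{TV}}\big(\mathbb P_{W|O=o},\nu_o\big)\le2\eta+4N\epsilon_o.$$
This bound is trivial when $\epsilon_o>1/2$. For irregular $o$, set $\epsilon_o=1$ and let $\nu_o$ be the prior. Lemma 4 gives $\mathbb E\,\epsilon_O\le\delta/(8N)$, and (4) follows. □

### C. Proof of the Lower Bound in Theorem 3

We use one consequence of Pinsker's inequality. If $G$ has independent entries in $\{-1,1\}$, then for any $O$,
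$$\mathbb E\big\|\mathbb E[G\mid O]-\mathbb EG\big\|^2\le2\sum_lI(G_l;O)\le2I(G;O).\tag{12}$$

First give all nodes the same input, uniform on $\{-1,1\}^d$. Since $D\le1/2$, the left side of (12) with $O=(S,Y)$ is at least $d/2$. By (9),
$$n\ge\frac d{4\log(2Q)}.\tag{13}$$
This proves (5) when $D>10^{-3}$. The bound is also immediate when $n>dN$. Assume from now on that $D\le10^{-3}$ and $n\le dN$.

We follow the Fisher-information approach of [5], [14]. For $\theta\in[-\frac12,\frac12]^d$, let the entries $W_{il}\in\{-1,1\}$ be independent with mean $\theta_l$. Then
$$\mathbb E\|\widehat W-\theta\|^2\le2dD+2d/N\le4dD.$$
For each $\theta$, apply Theorem 2 with $\delta=1/N^2$. Let $I_0$ be the right side of (3), and put $m_i=\mathbb E[W_i-\theta\mid O]$. By (12), $\sum_i\mathbb E\|m_i\|^2\le2I_0$.

For $i\ne j$, the inputs are uncorrelated, so
$$\mathbb E\langle m_i,m_j\rangle=-\sum_l\mathbb E\operatorname{Cov}(W_{il},W_{jl}\mid O)\le6d\delta.$$
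The inequality follows from (4): each covariance vanishes under $\nu_O$, and changes by at most six times the total variation distance.

The score of $W$ with respect to $\theta_l$ is $\sum_i(W_{il}-\theta_l)/(1-\theta_l^2)$. The score of $(S,Y)$ is its conditional expectation. Since $O$ contains $(S,Y)$, the Fisher information $\mathcal I(\theta)$ of $(S,Y)$ satisfies
$$\operatorname{tr}\mathcal I(\theta)\le2\,\mathbb E\Big\|\sum_im_i\Big\|^2\le4I_0+12d.$$

Under the prior density $\prod_l2\cos^2(\pi\theta_l)$, the van Trees inequality [21] states that every estimator of $\theta$ has mean squared error at least
$$\frac{d^2}{\mathbb E\operatorname{tr}\mathcal I(\theta)+4\pi^2d}.$$
It applies here because the law of $(S,Y)$ is a finite mixture whose weights are positive polynomials in $\theta$. Hence $4dD\ge d^2/(4I_0+52d)$. With $D\le10^{-3}$, this gives
$$I_0\ge\frac d{32D}.\tag{14}$$
Since $n\le dN$, we have $I_0=O\big(nT\log^5(2dN(1+P))\big)$. Combining (13) and (14) proves (5). □

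For a polling protocol, each output involves a single node, so the likelihood is already a product function. The same argument then applies with $O=(S,Y)$ and $I_0=n\log(2Q)$. It gives $n=\Omega(d/(D\log Q))$, as stated in Section III-C.
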